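# The Switching-Time Gradient at Almost Every Schedule for Piecewise-Smooth Dissipative Modes

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper extends the single-costate formula for the switching-time gradient, due to Egerstedt, Wardi, and Delmotte, to modes that may be discontinuous, non-Lipschitz, or subject to a convex state constraint. Each mode is a locally Lipschitz field of linear growth minus a convex subdifferential. The data must be smooth along countably many manifolds that cover the state set, with a tangential Lipschitz condition near each manifold. For every initial state, the formula is proved at almost every schedule, and at almost every parameter value of every Lipschitz path of schedules. No hypothesis is placed on the events along the trajectory: they may be tangential, simultaneous, or uncountable in number, and sliding may occur in any codimension. The costate is obtained from an explicit backward recursion. With finitely many events and integrable Jacobians, a linear differential equation with jumps can be used instead.**

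## I. Introduction

A switched system with a prescribed sequence of modes has the form

$$\dot x(t)\in f_i(x(t)),\qquad t\in[\tau_i,\tau_{i+1}),\quad i=0,\dots,N, \tag{1}$$

and its switching times are chosen to minimize a cost $J=\int_0^TL(x(t))dt$. Building on work of Xu and Antsaklis [24], Egerstedt, Wardi, and Delmotte [9, Proposition 2.1] proved for continuously differentiable data that

$$\frac{\partial J}{\partial\tau_i}=p(\tau_i)^T\Big(f_{i-1}(x(\tau_i))-f_i(x(\tau_i))\Big), \tag{2}$$

where one costate $p$ serves all the indices $i$. Many modes of interest are not differentiable, or even continuous. Buffers run empty, diodes block, and dry friction makes bodies stick. Events triggered by the state then occur between the controlled switches.

Eq. (2) has been extended to second derivatives [13], [22], to semilinear evolution equations [21], and to singular control problems [1], with smooth nonlinearities in each case. For Lipschitz fields, Clarke's variational inclusion [8] bounds the derivative. Marx and Pauwels [19] proved that the adjoint method is exact almost everywhere when the Lipschitz field is path differentiable.

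For discontinuous fields, the classical tool is the saltation matrix [2], [11], [15], which presumes finitely many separate, transversal events. Burden et al. [6] allow simultaneous transversal crossings, without sliding. Stewart and Anitescu [23] treat crossing of, and sliding on, a discontinuity surface, and show that differentiating a time-stepping simulation can give the wrong gradient. Directional derivatives are known for classes of differential variational inequalities [20], for reflection in an orthant [18], and for reflection in polyhedra under a boundary-jitter condition [17].

The present paper proves Eq. (2) for the piecewise-smooth dissipative modes of Assumption 2.1, with no condition on the events. The result holds for every initial state and almost every schedule. It does not follow from a claim that degenerate events are rare. In the example of Section III, an open set of schedules produces uncountably many tangential contacts. To my knowledge, no earlier costate formula covers this class.

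Several ingredients are borrowed. Tangential derivatives along strata come from [4], [16]. Infinite products of projections appear in the study of reflected diffusions [7], [17]. The limiting procedure is a variant of the product integral of Jarník and Kurzweil [12]. The hypotheses on events are removed by two further arguments, a Sard-type estimate for tangential contacts and a conservation identity for transversal exits.

Section II states the problem and derives the gradient. Section III gives the algorithm for finitely many events, and an example. Section IV treats mode insertion and the limits of the result, and Section V concludes.

## II. Problem Formulation and Gradient Computation

Fix $T>0$, a closed convex set $\Omega\subset\mathbb R^n$, and $x_0\in\Omega$. Let $L:\mathbb R^n\to\mathbb R$ be locally Lipschitz. For $i=0,\dots,N$, let $g_i:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz with at most linear growth, let $\psi_i:\mathbb R^n\to\mathbb R$ be convex, and put

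$$f_i(x)=g_i(x)-\partial\psi_i(x)-N_\Omega(x), \tag{3}$$

where $N_\Omega$ is the normal cone. Thus,

$$g_i(x)-\xi\in f_i(x)\iff x\text{ minimizes }y\mapsto\psi_i(y)-\xi^Ty\text{ over }\Omega. \tag{4}$$

Let $f_i^0(x)$ be the element of $f_i(x)$ of least norm. A *schedule* is a vector $\bar\tau=(\tau_1,\dots,\tau_N)^T$ with $0=\tau_0<\tau_1<\dots<\tau_{N+1}=T$. Its cost $J(\bar\tau)$ is evaluated on the solution of Eq. (1) with $x(0)=x_0$.

Monotonicity of the subdifferential and Gronwall's inequality confine all trajectories to one ball. We may therefore take the $g_i$ to have a common Lipschitz constant $\omega$. The following facts about a single mode are standard [3, Chapter 4], [5, Chapter III].

- Solutions exist and are unique.
- The right derivative exists at every time, equals $f_i^0(x(t))$, and is right-continuous. The symbol $\dot x$ always denotes this derivative.
- For two solutions, $e^{-\omega t}|x'(t)-x(t)|$ is nonincreasing. Hence so is $e^{-\omega t}|\dot x(t)|$.

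Since $f_i^0$ is locally bounded on $\Omega$, all speeds are bounded. It follows that the state is Lipschitz in $(t,\bar\tau)$, and $J$ is Lipschitz in $\bar\tau$.

The mode index is omitted when a single mode is under discussion. A *patch* for a mode is a $C^2$ diffeomorphism $\chi=(u,w)$ from an open set $U\subset\mathbb R^n$ onto a product $V_1\times V_2\subset\mathbb R^d\times\mathbb R^{n-d}$ of open convex sets, where $0\le d\le n$, with the following properties. Hats denote composition with $\chi^{-1}$.

(a) $\chi(U\cap\Omega)=V_1\times D$ for some set $D$ containing $0$.

(b) The partial gradient $\nabla_u\hat\psi$ exists and is locally Lipschitz on $V_1\times D$.

(c) $\hat\psi(\cdot,0)$ is $C^2$, and $\hat g(\cdot,0)$ and $\hat L(\cdot,0)$ are $C^1$.

The manifold $M=\{x\in U:w(x)=0\}$ is the *stratum* of the patch. No differentiability of $\hat\psi$ in $w$ is required.

**Assumption 2.1.** For each mode, $\Omega$ is the union of the strata of a countable family of patches.

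These families are fixed from now on. The assumption covers the $C^1$ setting of [9], with $\Omega=\mathbb R^n$, $\psi_i=0$, and a single stratum. It also holds in the following two cases.

- $\Omega$ is a polyhedron, $g_i$ and $L$ are $C^1$ on each relatively open cell of a finite polyhedral partition, and $\psi_i$ is a finite sum of terms $\phi(Bx+b)$, with each $\phi$ convex and either polyhedral or $C^2$ away from the origin. Use affine coordinates along the cells of a hyperplane arrangement that refines all the data. This includes Coulomb friction with fixed contact directions, and square-root flow laws between coupled tanks.
- $\Omega$ is defined by finitely many $C^2$ inequalities whose active gradients are linearly independent, $\psi_i$ is $C^2$, and $g_i,L$ are $C^1$. Take the active constraints as $w$.

For a patch and $x\in U$, let $E(x)$ be the matrix $\partial\chi^{-1}/\partial u$ at $\chi(x)$. Let $P(x)$ be the orthogonal projection onto its range, which is $\ker Dw(x)$, and let $Q(x)=I-P(x)$. For $x\in M$ define

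$$F(x)=P(x)g(x)-\nabla_M\psi(x),\qquad \gamma(x)=\nabla_ML(x),$$

where $\nabla_M$ is the gradient along $M$. The tangent field $F$ is $C^1$ on $M$. Let $K(x)$ be the $n\times n$ matrix such that $K(x)z$ is the derivative of $F$ along $M$ in the direction $P(x)z$.

Four lemmas precede the gradient formula. The letter $C$ denotes a constant that may change from line to line.

**Lemma 2.1.** Fix a mode and a patch, and put $\Gamma=E^Tg-(\nabla_u\hat\psi)\circ\chi$ on $U\cap\Omega$.

(i). Every $v\in f(x)$ satisfies $E(x)^Tv=\Gamma(x)$. In particular, $P(x)v=F(x)$ when $x\in M$.

(ii). Let $U'\subset U$ be the preimage under $\chi$ of a product of compact convex sets. Let $x,x'$ be solutions that stay in $U'$ during $[a,b]$, and put $\Delta x=x'-x$. Then, almost everywhere,

$$\frac d{dt}\big(E(x)^T\Delta x\big)=\Big(\frac d{dt}E(x)\Big)^T\Delta x+\Gamma(x')-\Gamma(x)-\big(E(x')-E(x)\big)^T\dot x', \tag{5}$$

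and the right-hand side is bounded by $C|\Delta x|$. Moreover, $\Delta w=w(x')-w(x)$ satisfies

$$|\Delta w(b)|\le C|\Delta w(a)|+C\int_a^b|\Delta x|dt. \tag{6}$$

The constants depend only on the mode, the patch, and $U'$.

*Proof.* (i). Write $v=g(x)-\xi$. By Eq. (4) and property (a), the function $\hat\psi(\cdot,w(x))-\xi^T\chi^{-1}(\cdot,w(x))$ is minimized at $u(x)$. Hence $E^T\xi=\nabla_u\hat\psi$.

(ii). Eq. (5) follows by applying (i) to both solutions. Its bound holds because $E$ and $\Gamma$ are Lipschitz on $U'\cap\Omega$, and speeds are bounded there.

For Eq. (6), put $\xi=g(x)-\dot x$ and $\lambda=(\partial\chi^{-1}/\partial w)^T\xi$, and define $\lambda'$ likewise. These vectors are bounded. Apply Eq. (4) at $x$ with the test point $\chi^{-1}(u,w')$, and at $x'$ with the test point $\chi^{-1}(u',w)$. Taylor's formula for $\chi^{-1}$ gives

$$\begin{aligned}\hat\psi(u,w')-\hat\psi(u,w)&\ge\lambda^T\Delta w-C|\Delta w|^2,\\ \hat\psi(u',w)-\hat\psi(u',w')&\ge-\lambda'^T\Delta w-C|\Delta w|^2.\end{aligned}$$

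By (b), the sum of the left-hand sides is at most $C|u'-u||\Delta w|$. Therefore

$$(\lambda'-\lambda)^T\Delta w\ge-C|\Delta w||\Delta x|. \tag{7}$$

Next, $\xi=Du^T\nabla_u\hat\psi+Dw^T\lambda$. Hence $\dot w=G(x)-W(x)\lambda$, where $G=Dw\,(g-Du^T\nabla_u\hat\psi)$ is Lipschitz and $W=Dw\,Dw^T$ is $C^1$ and positive definite. For $q=(\Delta w^TW(x)^{-1}\Delta w)^{1/2}$, Eq. (7) yields

$$\frac d{dt}q^2\le C|\Delta w||\Delta x|-2(\lambda'-\lambda)^T\Delta w\le Cq|\Delta x|.$$

Thus $q(b)\le q(a)+C\int_a^b|\Delta x|dt$, which implies Eq. (6). ∎

Now fix a schedule and a time $s\in[\tau_1,T)$. A patch is *admissible at $s$* if it belongs to the mode in force just before $s$ and its stratum contains $x(s)$. When written without an argument, $P,Q,F,K,\gamma$ are evaluated at $x(s)$.

Relative to an admissible patch, a time $s$ that is not a switching time is called a *tangent time* if $Q\dot x(s)=0$, and an *exit time* otherwise. For $a<s<b$ near $s$, define the step matrix

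$$\Phi(a,s,b)=\begin{cases}P(x(b))\big(I+(b-a)K\big),&s\text{ a tangent time},\\[1mm] P+\dfrac{Q\dot x(s)\,(Q\dot x(a))^T}{|Q\dot x(a)|^2},&s\text{ an exit time},\\[3mm] P,&s\text{ a switching time}.\end{cases} \tag{8}$$

At $s=\tau_i$, put $v_i^-=F(x(\tau_i))$ and $v_i^+=f_i^0(x(\tau_i))$.

An exit time is isolated from the right in $\{t:x(t)\in M\}$. Since there are countably many patches, each trajectory has only countably many exit times.

**Lemma 2.2.** Let $a\uparrow s$ and $b\downarrow s$.

(i). At a tangent time, $\|\Phi\|\le1+\omega(b-a)+O((b-a)^2)$.

(ii). At an exit time, $\liminf|Q\dot x(a)|\ge|Q\dot x(s)|>0$ and $\limsup\|\Phi\|\le1$.

*Proof.* (i). Put $x^*=x(s)$ and $\xi=g(x^*)-F(x^*)$. Since $\dot x(s)=F(x^*)$, Eq. (4) shows that $\phi(y)=\psi(y)-\xi^Ty$ is minimized on $M$ at $x^*$. On $M$ we have

$$F(y)=P(y)\big(g(y)-g(x^*)\big)+P(y)F(x^*)-\nabla_M\phi(y).$$

Differentiate at $x^*$ in a tangent direction $z$, and multiply by $z^T$. The first term contributes at most $\omega|z|^2$. The second contributes zero, because $z$ and $F(x^*)$ are tangent and any derivative $P'$ of a projection satisfies $PP'P=0$. The third is nonpositive by minimality.

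Hence $PK=PKP$ satisfies $z^TPKz\le\omega|z|^2$ for all $z\in\mathbb R^n$. This gives the asserted bound for $I+(b-a)PK$. The bound for $\Phi$ follows since $P(x(b))Q=O(b-a)$.

(ii). We have $|\dot x(a)|\ge e^{-\omega(s-a)}|\dot x(s)|$, while $P\dot x(a)\to P\dot x(s)$ by Lemma 2.1(i). This proves the first inequality. The second follows from $\|\Phi\|\le\max\{1,|Q\dot x(s)|/|Q\dot x(a)|\}$. ∎

Consider next a Lipschitz path of schedules $\bar\tau(\theta)$, defined on an open interval. Let $x(t,\theta)$ be the state, and put

$$h=\frac{d\bar\tau}{d\theta},\qquad Z(t)=\frac{\partial x(t,\theta)}{\partial\theta},\qquad \ell(t)=\frac{\partial L(x(t,\theta))}{\partial\theta}.$$

For given $\theta$, let $\mathcal D$ be the set of non-switching times $t$ such that $x(\cdot,\cdot)$ is differentiable at $(t,\theta)$. By the theorems of Rademacher and Fubini and by dominated convergence, for almost every $\theta$ the set $\mathcal D$ has full measure and

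$$\frac d{d\theta}J(\bar\tau(\theta))=\int_0^T\ell(t)dt. \tag{9}$$

The functions $Z$ and $\ell$ are bounded, and they vanish for $t<\tau_1$. We shall also use the fact that the derivative of a Lipschitz function vanishes almost everywhere on its zero set [10]. In the next two lemmas, all limits are taken as $a\uparrow s$ and $b\downarrow s$ within $\mathcal D$.

**Lemma 2.3.** Let $\sigma$ be a Lipschitz function on an open interval of parameters. Suppose that, for some $i\ge1$, either $\sigma=\tau_i$ or $\tau_i<\sigma<\tau_{i+1}$ throughout this interval. Put

$$s=\sigma(\theta),\qquad\kappa=\sigma'(\theta),\qquad X=\frac d{d\theta}x(\sigma(\theta),\theta),\qquad Y(t)=Z(t)+\kappa\dot x(t).$$

For almost every $\theta$ and every patch admissible at $s$, the following hold.

(i). $Z(b)\to X-\kappa\dot x(s)$ and $PZ(a)\to X-\kappa F$.

(ii). If $\tau_i<\sigma<\tau_{i+1}$, then $(Q\dot x(a))^TY(a)\to0$.

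*Proof.* (i). Apply the zero-set property to $w(x(\sigma(\theta),\theta))$ for each patch. For almost every $\theta$, it shows that $X$ is tangent to every stratum, of every mode, that contains $x(s)$.

Compare $x(t,\theta)$ with the shifted solution $x(t+\sigma(\theta')-\sigma(\theta),\theta')$. Their difference, divided by $\theta'-\theta$, tends to $X$ at $t=s$, and to $Y(t)$ at $t\in\mathcal D$. The two solutions follow a common mode on $[s,b]$, and a common mode on $[a,s]$.

On $[s,b]$, use a patch of mode $i$ whose stratum contains $x(s)$. Lemma 2.1(ii) gives $E(x(b))^TY(b)\to E(x(s))^TX$ and $Dw(x(b))Y(b)\to0$. Hence $Y(b)\to X$. On $[a,s]$, Eq. (5) for the admissible patch gives $PY(a)\to X$. Part (i) follows, because $\dot x(b)\to\dot x(s)$ and $P\dot x(a)\to F$.

(ii). For each real $\mu$, compare $x(t,\theta)$ with $x(t+\mu(\theta'-\theta),\theta')$. This shows that $e^{-\omega t}|Z(t)+\mu\dot x(t)|$ is nonincreasing on $\mathcal D\cap(\tau_i,\tau_{i+1})$. Thus $|Y(a)|$, $|Y(a)+\dot x(a)|$, and $|\dot x(a)|$ have limits. By polarization, so does $\dot x(a)^TY(a)$. Denote its limit by $\eta(\theta)$.

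Work on a compact parameter interval, and put $y_r(\theta)=x(\sigma(\theta)-r,\theta)$ for small $r\ge0$. By Eq. (4), a Lipschitz curve $y(\theta)$ in $\Omega$ satisfies, almost everywhere,

$$v^T\frac{dy}{d\theta}=g(y)^T\frac{dy}{d\theta}-\frac d{d\theta}\psi(y)\qquad\text{for all }v\in f(y). \tag{10}$$

By Fubini's theorem, there is a sequence $r\downarrow0$ along which $\sigma(\theta)-r\in\mathcal D$ for almost every $\theta$. Apply Eq. (10) to $y_r$, with $v=\dot x(s-r)$.

The left-hand side is $\dot x(s-r)^TY(s-r)$, which tends to $\eta$ boundedly and almost everywhere. On the right, $y_r$, $g(y_r)$, and $\psi(y_r)$ converge uniformly and have bounded Lipschitz constants. Hence the right-hand side converges weak-* in $L^\infty$ to the same expression for $y_0$. Applying Eq. (10) to $y_0$ gives, almost everywhere,

$$\eta=\dot x(s)^TX=F^TX.$$

By the proof of (i), $(P\dot x(a))^TY(a)\to F^TX$ as well. Subtraction proves (ii). ∎

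The next lemma shows that the matrices in Eq. (8) propagate $Z$ across every time, however the events are arranged.

**Lemma 2.4.** For almost every $\theta$, the following hold for all admissible patches.

(i). At every tangent time, $Z(b)-\Phi Z(a)=O(b-a)$.

(ii). Almost every $s\in[\tau_1,T)$ is a tangent time at which

$$|Z(b)-\Phi Z(a)|+\Big|\int_a^b\ell\,dt-(b-a)\gamma^TZ(a)\Big|=o(b-a).$$

(iii). At every exit time, $Z(b)-\Phi Z(a)\to0$.

(iv). At $s=\tau_i$, $Z(b)-\Phi Z(a)\to h_i(v_i^--v_i^+)$.

(v). On an open interval spent in one mode and one stratum, $Z$ agrees on $\mathcal D$ with a solution of $\dot Z=K(x(t))Z$, and $\ell=\gamma(x(t))^TZ$ almost everywhere.

*Proof.* For each patch, fix a sequence of sets $U'$ as in Lemma 2.1 whose interiors exhaust $U$. Consider the open rectangles in the $(t,\theta)$ plane that have rational corners, carry a single mode, and are mapped by $x$ into one such set for that mode. There are countably many of them. Every non-switching point $(s,\theta)$ with $x(s,\theta)\in M$ lies in a rectangle belonging to that patch. Except for (iv), we may therefore work in one rectangle and discard null sets of parameters.

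Write $w(t,\theta)=w(x(t,\theta))$. By Eq. (6), there is a constant $C_0$ such that, for $t\le t'$,

$$|w(t',\theta')-w(t',\theta)|\le C_0|w(t,\theta')-w(t,\theta)|+C_0(t'-t)|\theta'-\theta|. \tag{11}$$

Put $E_t=E(x(t))$, $y(t)=E_t^TZ(t)$, and $\zeta(t)=Dw(x(t))Z(t)$. Whenever $Z(t)$ and $Z(t')$ exist, Eqs. (5) and (11) give

$$|y(t')-y(t)|\le C(t'-t),\qquad|\zeta(t')|\le C_0|\zeta(t)|+C_0(t'-t). \tag{12}$$

At a tangent time, splitting $Z(b)-\Phi Z(a)$ by $P(x(b))$ and $Q(x(b))$ gives

$$\begin{aligned}|Z(b)-\Phi Z(a)|\le{}&C|\zeta(b)|\\&+C\big|y(b)-y(a)-(E_b-E_a)^TZ(a)-(b-a)E_b^TKZ(a)\big|.\end{aligned} \tag{13}$$

(i). By Eqs. (12) and (13), it suffices to show that $\zeta(b)=O(b-s)$. Fix rational times $\alpha<\beta$ in the rectangle. Let $\Theta$ consist of the parameters for which there is a tangent time $s(\theta)\in(\alpha,\beta)$ on $M$, while $Z(\beta)$ exists and

$$|\zeta(\beta)|>2C_0(\beta-\alpha).$$

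We claim that $\Theta$ is null.

The set $\Theta$ is a countable union of pieces on each of which

$$|w(\beta,\theta')-w(\beta,\theta)|\ge2C_0(\beta-\alpha)|\theta'-\theta|.$$

Take two points of one piece with $s(\theta)\le s(\theta')$. Apply Eq. (11) with $t=s(\theta')$ and $t'=\beta$. Since $w(s(\theta'),\theta')=0$,

$$(\beta-\alpha)|\theta'-\theta|\le|w(s(\theta'),\theta)|. \tag{14}$$

Given $\epsilon>0$, let $\Theta_k$ be the part of this piece on which $|w(t,\theta)|\le\epsilon(t-s(\theta))$ for $s(\theta)\le t\le\min\{s(\theta)+1/k,\beta\}$. By tangency, these sets increase to the whole piece.

Divide $[\alpha,\beta]$ into equal intervals of length $l\le1/k$. By Eq. (14), the points of $\Theta_k$ whose tangent time lies in a given interval form a set of diameter at most $\epsilon l/(\beta-\alpha)$. Thus $\Theta_k$ has outer measure at most $\epsilon$. Lebesgue outer measure is continuous along increasing unions, so the claim follows.

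For almost every $\theta$, $Z$ exists at all rational times. Hence $|\zeta(\beta)|\le2C_0(\beta-\alpha)$ for all rational $\alpha,\beta$ in the rectangle that enclose a tangent time $s$ on $M$. Apply Eq. (12) from $\beta$ to $b$, and let $\alpha,\beta\to s$. This gives $|\zeta(b)|\le C_0(b-s)$.

(ii). Let $S$ be the set of $t\in\mathcal D$ in the rectangle at which $x(t)\in M$ and both $Z(t)$ and $\dot x(t)$ are tangent to $M$. By the zero-set property and Fubini's theorem, for almost every $\theta$ the set $S$ contains almost every time of the rectangle spent in $M$. On $S$ we have $\dot x=F(x)$. We also have $\ell=\gamma(x)^TZ$ there, because $L$ is Lipschitz and $C^1$ along $M$.

By Eq. (12), $y$ extends to a Lipschitz function. Divide Eq. (5), with $x'=x(\cdot,\theta')$, by $\theta'-\theta$, and let $\theta'\to\theta$. The left-hand side converges weak-* to $\dot y$, and $\dot x'$ converges weak-* to $\dot x$. The difference quotients of $x$ and $E(x)$ converge boundedly almost everywhere. Those of $\Gamma(x)$ converge boundedly on $S$, because $\Gamma$ is Lipschitz, equals $E^TF$ on $M$, and $Z$ is tangent. Consequently, almost everywhere on $S$,

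$$\dot y=\dot E^TZ+\big((DE[Z])^TF+E^TKZ\big)-(DE[Z])^TF=\dot E^TZ+E^TKZ, \tag{15}$$

with all coefficients evaluated at $x(t)$.

Let $s\in S$ be a density point of $S$ and a Lebesgue point of $\ell$ at which Eq. (15) holds. Every time $t$ near $s$ is preceded by a point of $S$ at distance $o(|t-s|)$. Eq. (12) then gives $\zeta(t)=o(|t-s|)$ for $t\in\mathcal D$. In particular, $Z(a)\to Z(s)$. Eqs. (13) and (15) prove the first estimate in (ii), and the Lebesgue-point property proves the second.

(iii). Fix rational times $\alpha<\beta$ in the rectangle, and a rational $c>0$. Let $\Theta$ be the set of parameters for which some $s\in[\alpha,\beta)$ satisfies

$$w(s,\theta)=0,\qquad|w(t,\theta)|\ge c(t-s)\quad\text{for }t\in[s,\beta].$$

This time $s(\theta)$ is unique, and every exit time arises in this way for some $\alpha,\beta,c$. If $s(\theta)\le s(\theta')$, then

$$c\big(s(\theta')-s(\theta)\big)\le|w(s(\theta'),\theta)-w(s(\theta'),\theta')|\le C|\theta'-\theta|.$$

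Hence $s(\cdot)$ extends to a Lipschitz function $\sigma$ with values in $[\alpha,\beta]$. For almost every $\theta\in\Theta$ at which $s(\theta)$ is an exit time, Lemmas 2.2(ii) and 2.3(ii) give

$$\frac{(Q\dot x(a))^TZ(a)}{|Q\dot x(a)|^2}\to-\kappa.$$

By Lemma 2.3(i), $\Phi Z(a)\to X-\kappa F-\kappa Q\dot x(s)=X-\kappa\dot x(s)$. This is also the limit of $Z(b)$.

(iv). Apply Lemma 2.3(i) with $\sigma=\tau_i$.

(v). Here $S$ has full measure in the interval. By Eq. (12), $\zeta=0$ on $\mathcal D$, and $Z$ extends to a locally Lipschitz function. Eq. (15) gives $E^T\dot Z=E^TKZ$. Differentiating $Dw\,Z=0$ in time, and $Dw\,F=0$ along $M$, gives

$$Dw\,\dot Z=-D^2w[F,Z]=Dw\,KZ.$$

Therefore $\dot Z=KZ$. The identity for $\ell$ was obtained in (ii). ∎

We can now define the costate. Fix a schedule, and choose in any manner one admissible patch at each time. Let $\delta:[\tau_1,T]\to(0,\infty)$ be a function and $\mathcal N$ a null set. A *$(\delta,\mathcal N)$-fine partition* consists of nodes $t_k\notin\mathcal N$ and tags $s_k$ such that

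$$0<t_0<s_1=\tau_1<t_1<\dots<s_\nu<t_\nu<T,$$

every switching time is a tag, $T-t_\nu<\delta(T)$, and

$$[t_{k-1},t_k]\subset\big(s_k-\delta(s_k),\,s_k+\delta(s_k)\big).$$

Such partitions always exist. Shrink $\delta$ so that the interval centered at $s$ contains none of $0,\tau_1,\dots,\tau_N,T$ other than $s$ itself. Take a minimal finite subcover of $[\tau_1,T]$, and choose nodes outside $\mathcal N$ in the overlaps between consecutive centers, together with a node $t_0$ just below $\tau_1$.

For a sufficiently fine partition, perform the backward recursion

$$p_\nu=0,\qquad p_{k-1}=\Phi(t_{k-1},s_k,t_k)^Tp_k+(t_k-t_{k-1})\gamma(x(s_k)). \tag{16}$$

Regard the result as the step function equal to $p_k$ on $(t_{k-1},t_k]$, and to zero after $t_\nu$. A *costate* is a pointwise cluster point $p:[\tau_1,T]\to\mathbb R^n$ of these functions under refinement. This means that, for every $(\delta,\mathcal N)$, the step functions of $(\delta,\mathcal N)$-fine partitions approximate $p$ arbitrarily well on any finite set of times. The definition involves only the one trajectory and derivatives of the data along strata.

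**Proposition 2.1.** Suppose that the modes have the form of Eq. (3) and satisfy Assumption 2.1, and fix any $x_0\in\Omega$. A costate exists at every schedule, and the following hold, with exceptional sets that do not depend on the choice of admissible patches.

(i). For every Lipschitz path of schedules and almost every $\theta$, every costate at $\bar\tau(\theta)$ satisfies

$$\frac d{d\theta}J(\bar\tau(\theta))=\sum_{i=1}^Nh_i\,p(\tau_i)^T(v_i^--v_i^+). \tag{17}$$

(ii). At almost every schedule, $J$ is differentiable and every costate satisfies

$$\frac{\partial J(\bar\tau)}{\partial\tau_i}=p(\tau_i)^T\Big(f^0_{i-1}(x(\tau_i))-f^0_i(x(\tau_i))\Big),\qquad i=1,\dots,N. \tag{18}$$

*Proof.* Enumerate the exit times. By Lemma 2.2, we can choose $\delta$ so that $\|\Phi\|\le1+(\omega+1)(b-a)$ at tangent times, and $\|\Phi\|\le1+2^{-j}$ at the $j$th exit time. At switching times, $\|\Phi\|\le1$. Every product of consecutive step matrices then has norm at most $e^{(\omega+1)T+1}$. Since $|\gamma|$ is bounded by a Lipschitz constant of $L$, the vectors $p_k$ are uniformly bounded. Tychonoff's theorem provides a costate.

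(i). Fix $\theta$ for which Eq. (9) and Lemma 2.4 hold, and require the nodes to lie in $\mathcal D$. Put $d_k=h_i(v_i^--v_i^+)$ if $s_k=\tau_i$, and $d_k=0$ otherwise. Define the residuals

$$\begin{aligned}e_k&=Z(t_k)-\Phi(t_{k-1},s_k,t_k)Z(t_{k-1})-d_k,\\ e_k'&=\int_{t_{k-1}}^{t_k}\ell\,dt-(t_k-t_{k-1})\gamma(x(s_k))^TZ(t_{k-1}).\end{aligned}$$

Multiply Eq. (16) by $Z(t_{k-1})^T$ and sum over $k$. Since $Z(t_0)=0$ and $p_\nu=0$, this gives

$$\int_0^{t_\nu}\ell\,dt=\sum_kp_k^Td_k+\sum_k\big(p_k^Te_k+e_k'\big). \tag{19}$$

Given $\epsilon>0$, shrink $\delta$ according to the following three classes of tags.

(I). At the times described in Lemma 2.4(ii), require $|e_k|+|e_k'|\le\epsilon(t_k-t_{k-1})$. These tags contribute at most $\epsilon T$.

(II). The remaining tangent times form a null set. By Lemma 2.4(i), it is a disjoint union of sets $A_j$, $j\ge1$, such that $|e_k|+|e_k'|\le j(t_k-t_{k-1})$ whenever $s_k\in A_j$ and the interval is short enough. Cover $A_j$ by an open set of measure at most $\epsilon2^{-j}/j$, and require the intervals tagged in $A_j$ to lie in it. These tags contribute at most $\epsilon$.

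(III). Enumerate the exit and switching times together. By Lemma 2.4(iii) and (iv), we can require $|e_k|+|e_k'|\le\epsilon2^{-j}$ at the $j$th of them. These tags contribute at most $\epsilon$.

Finally, require $\delta(T)<\epsilon$. Eqs. (9) and (19) now give

$$\Big|\frac d{d\theta}J(\bar\tau(\theta))-\sum_kp_k^Td_k\Big|\le C\epsilon$$

for every such partition. Passing to a cluster point proves Eq. (17).

(ii). Fix $i$ and take $\theta=\tau_i$. On every line in this direction, Eq. (9) and Lemma 2.4 hold almost everywhere.

To apply Fubini's theorem, we check that the exceptional set of schedules is measurable. The condition $t\in\mathcal D$, the functions $Z,\ell,\dot x$, and the residuals for each patch are Borel in their time and schedule variables. Failure of a relation in Lemma 2.4 is expressed through Borel conditions, countable unions and intersections, and existential quantification over times. It therefore defines an analytic set, and analytic sets are Lebesgue measurable [14]. For the assertions about almost every time, apply this observation to the set of pairs $(s,\bar\tau)$.

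The proof of (i) thus gives $\partial J/\partial\tau_i=p(\tau_i)^T(v_i^--v_i^+)$ at almost every schedule.

With $\tau_1,\dots,\tau_{i-1}$ fixed, the velocity of mode $i-1$ is, at almost every time, tangent to each stratum that contains the state. Lemma 2.1(i) therefore gives $v_i^-=f^0_{i-1}(x(\tau_i))$ at almost every schedule. Differentiability of $J$ almost everywhere follows from Rademacher's theorem. ∎

## III. Algorithm

This section removes the limiting procedure when the trajectory has finitely many events. Call a schedule *finite* if $[\tau_1,T]$ can be divided at finitely many times, including the switching times, so that each open subinterval is spent in one stratum and $K(x(t))$ is integrable on it. Neither transversality nor separation of simultaneous events is required.

**Backward sweep for a finite schedule.**

*Step 1:* Solve Eq. (1), recording the division times, the one-sided velocities $\dot x^\pm$ there, and an admissible patch for each.

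*Step 2:* Starting from $p(T)=0$, solve backwards on each subinterval

$$\dot p=-K(x(t))^Tp-\gamma(x(t)). \tag{20}$$

*Step 3:* At each division time $s$, put $p(s-)=\Xi^Tp(s+)$, where

$$\Xi=P+\frac{Q\dot x^+(Q\dot x^-)^T}{|Q\dot x^-|^2}\quad\text{at an exit time},\qquad\Xi=P\quad\text{otherwise}. \tag{21}$$

At a transversal crossing of a hypersurface, Eq. (21) is the usual saltation matrix.

**Corollary 3.1.** Outside the null sets of Proposition 2.1, Eqs. (17) and (18) hold at every finite schedule, with $p(\tau_i)$ replaced by the value $p(\tau_i+)$ from this sweep.

*Proof.* On each subinterval, $\ddot x=K\dot x$, and $\dot Z=KZ$ by Lemma 2.4(v). Integrability of $K$ gives one-sided limits of $\dot x$ and $Z$. By Lemma 2.4, $Z(s+)=\Xi Z(s-)$ at each division time, with the additional term $h_i(v_i^--v_i^+)$ at $\tau_i$.

Hence $p^TZ$ has derivative $-\ell$ between division times. Its only jumps are $h_ip(\tau_i+)^T(v_i^--v_i^+)$, and it vanishes at $\tau_1-$ and at $T$. Summation and Eq. (9) complete the proof. ∎

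For $C^1$ modes, every schedule is finite and Eq. (20) is the costate equation of [9]. The right-hand side of Eq. (17) is then continuous in the schedule. Integration along segments recovers Eq. (2) at every schedule.

**Example**

Infinitely many events can persist on an open set of schedules, even when the $g_i$ are smooth. Let $A\subset[2,3]$ be a Cantor set of positive measure containing $2$ and $3$. Let $R\ge0$ be a smooth, eventually constant function whose zero set is $(-\infty,2]\cup A$. Choose a smooth function $\alpha$ that equals $-1$ on $(-\infty,1]$, is nonpositive on $[1,2]$, and equals $R'$ on $[2,\infty)$. Take

$$\Omega=\{x_1\ge0\}\subset\mathbb R^2,\quad g_0=(1,0)^T,\quad g_1=(\alpha(x_2),1)^T,\quad L=x_1,$$

with $\psi_0=\psi_1=0$, zero initial state, $T=5$, and one switching time $\tau\in(0,1)$.

After the switch, $x_2=t-\tau$. The component $x_1$ reaches zero when $x_2=\tau$, stays there until $x_2=2$, and then equals $R(x_2)$. Every such trajectory has uncountably many tangential contacts, and

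$$J(\tau)=\tau^2+\int_2^{5-\tau}R(r)dr.$$

Use the open half-plane and its boundary as strata. At a boundary tag, Eq. (16) resets the first costate component to zero and preserves the second. At an interior tag it performs a backward Euler sweep of $\dot p_1=-1$, $\dot p_2=-\alpha'(x_2)p_1$. Let $\rho(t)$ be the time remaining until the state next lies on the boundary, or until $T$ if it does not, with $\rho=0$ at contacts. In the limit,

$$p_1(\tau)=\tau,\qquad p_2(\tau)=\int_\tau^5\alpha'(t-\tau)\rho(t)dt=R(5-\tau).$$

The last equality follows by integrating by parts on each excursion, of which only the final one contributes. Eq. (18) gives $p(\tau)^T(2,-1)^T=2\tau-R(5-\tau)$, which is $J'(\tau)$.

## IV. Enhancements and Extensions

**Insertion of a mode.** Proposition 2.1(i) applies along every Lipschitz path, so it gives an exact insertion formula at every schedule. Fix $t\in(\tau_i,\tau_{i+1})$. Insert on $[t,t+\mu)$ a further mode that has the form of Eq. (3) and satisfies Assumption 2.1. Let $J_\mu$ and $p_\mu$ be the resulting cost and a costate, and let $v_\mu^\pm$ be the velocities in Eq. (17) at the switch $t+\mu$. Since $J_\mu$ is Lipschitz up to $\mu=0$,

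$$J_\lambda-J_0=\int_0^\lambda p_\mu(t+\mu)^T(v_\mu^--v_\mu^+)d\mu,\qquad0<\lambda<\tau_{i+1}-t. \tag{22}$$

For $C^1$ modes, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives the insertion gradient of [9].

**Exceptional schedules.** The words "almost every" cannot be removed from Proposition 2.1(ii). Take $n=1$, $x_0=0$, $f_0=1$, $f_1=0$, $L(x)=|x-1|$, and $T=2$. Assumption 2.1 holds, but

$$J(\tau)=\int_0^\tau|t-1|dt+(2-\tau)|\tau-1|$$

is not differentiable at $\tau=1$.

**The role of Assumption 2.1.** Smoothness outside a closed null set does not suffice for a costate built from Jacobians and velocity jumps. Let $c$ be the Cantor function, extended by constants, which is the derivative of a convex function. Take $x_0=0$, $f_0=0$, $f_1=2-c(x)$, and $L(x)=x$. If $\dot\phi=2-c(\phi)$ and $\phi(0)=0$, then $J'(\tau)=-\phi(T-\tau)$.

After the switch, the velocity is continuous and the Jacobian vanishes at almost every time. Eq. (20) without jumps would give the value $-2(T-\tau)$. This is wrong at every schedule, since $\phi(r)<2r$ for $r>0$. Arbitrary convex potentials are not covered by the present result.

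## V. Conclusions

For dissipative modes satisfying Assumption 2.1, one costate gives the entire switching-time gradient, for every initial state and almost every schedule. Sliding, grazing, simultaneous events, and accumulation of events need not be excluded. The same costate gives the derivative almost everywhere along each Lipschitz path of schedules, and hence the exact cost of a mode insertion. Uniqueness of the costate is not asserted. Outside the exceptional sets, all costates give the same derivative.
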